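# The $n\log n$ frontier holds for every missing-at-random pattern when the complete-record floor exceeds one half

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a balanced randomized experiment with $n$ independent units, $d$ baseline categories, and a binary surrogate and outcome. When only the outcome can be missing at random, with arrival probability at least $q\ge1/2$, the minimax squared error for the average treatment effect is known to have order
$$\frac1n+(1-q)^2\min\Big\{1,\Big[\frac{d}{n\log(e+n)}\Big]^2\Big\}.$$
We let any part of a record, including its category, be missing or coarsened at random, and require only that each record arrive complete with probability at least $q$. If $q$ stays bounded away from $1/2$ from above, the minimax risk has exactly the same order, and the shortest honest intervals have the square-root order. The constants do not depend on the number or form of the patterns. At $q=1/2$ this conclusion is false: for $d=\lfloor n^{3/4}\rfloor$ the risk is larger by a factor of order at least $(\log n/\log\log n)^2$. For every fixed $q\in(0,1)$, uniform consistency is possible if and only if $d=o(n\log n)$.

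## 1 Introduction

CausalSmith [2026] proves the displayed rate, which we call the frontier, for trials in which an incomplete record still shows its category, treatment and surrogate. The treatment effect is then a sum of one ratio per cell. Each ratio can be replaced by a polynomial, and this is what enlarges the effective sample size from $n$ to $n\log n$.

Does the frontier depend on incomplete records keeping their cells? Suppose one patient lacks a baseline variable, another the surrogate, and a third the outcome. The sets of full records compatible with these reports overlap. The treatment effect is then defined only implicitly, by a nonlinear system that couples all categories and may have exponentially many coefficients.

We show that the frontier is unchanged when the floor is bounded away from one half from above (Theorems 1 and 2). This includes both the logarithm and the factor $1-q$. The value one half, which appears in the earlier paper as the end of the range studied, is a true boundary: the frontier fails there (Theorem 4). The consistency threshold $d=o(n\log n)$ persists at every fixed floor in $(0,1)$ (Theorem 3).

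The estimator rests on three steps.

1. For $q>1/2$, the identifying equations map a fixed complex polydisc into itself. This gives an expansion of the target in polynomials indexed by trees, which converges geometrically at a rate independent of $d$.
2. In the term of order $r$, reciprocals are replaced by estimable functions with resolution about $r^4/(n\log n)$. Geometric convergence makes the resulting biases summable.
3. The variance is bounded by perturbing the observed law with an auxiliary sample carrying random complex phases. This avoids any dependence on the number of patterns.

Sections 2–4 give the background, model and results. Sections 5 and 6 discuss them. The appendices contain the proofs.

## 2 Related work

The closest result is CausalSmith [2026, Theorems 1–2]. Its model is a subclass of ours, and it supplies the lower bounds in Theorems 1–3. The upper bounds and Theorem 4 are the contributions here. Lemma 6 adapts that paper's paired moment-matching priors.

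For complete observational records with a discrete confounder, Zeng et al. [2024] prove a lower bound of order $n^{-1}+d^2/(n\log n)^2$ when $d\lesssim n\log n$. They also show that the plug-in estimator needs $d=o(n)$. Tan and Syrgkanis [2026, Section 6.2] report a matching upper bound. These results use the polynomial method of Jiao et al. [2015] and Wu and Yang [2016], and their targets are sums over disjoint cells.

Our missingness assumption is coarsening at random [Heitjan and Rubin, 1991; Gill et al., 1997]. The identifying system is the self-consistency equation of Turnbull [1976]. For non-monotone patterns, Berrett [2024] and Xu et al. [2025] study efficient estimation of functionals. Chérief-Abdellatif and Näf [2026] and Zou et al. [2026] obtain density estimation rates under general missingness at random. We know of no earlier estimator that gains the logarithmic factor under non-monotone missingness.

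Several tools are borrowed. Conformal re-expansion follows Barvinok's [2016] interpolation method, and invariant complex domains for tree recursions are used by Peters and Regts [2019]. We use the Earle–Hamilton [1970] fixed-point theorem. The convergence argument for the EM iteration is that of Csiszár and Tusnády [1984].

## 3 Setup and statistical criteria

Write $\ell=\log(e+n)$, $\delta=1-q$ and $\kappa=\delta/q$. The full record $Z=(X,A,S,Y)$ lies in $\mathcal Z=\{1,\dots,d\}\times\{0,1\}^3$, which has $D=8d$ elements, called atoms. Its law is $p$. For a vector $x$ on $\mathcal Z$ and a set $c$, put $x(c)=\sum_{z\in c}x_z$. We observe a *report* $O\subseteq\mathcal Z$, the set of atoms compatible with what was recorded.

**Assumption 1 (Balanced trial).** The $n$ units are independent and identically distributed. Treatment $A$ is a fair coin independent of $(X,S(0),S(1),Y(0),Y(1))$, and $(S,Y)=(S(A),Y(A))$.

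**Assumption 2 (Coarsening at random).** There are unknown $\gamma_c\ge0$, with $\sum_{c\ni z}\gamma_c=1$ for every $z$, such that $P(O=c\mid Z=z)=\gamma_c1\{z\in c\}$.

**Assumption 3 (Complete-record floor).** $\gamma_{\{z\}}\ge q$ for every $z$.

Assumption 2 covers every mechanism in which the probability of a missingness pattern depends only on the variables that the pattern leaves visible. The category $X$ may encode several such variables.

**Definition 1 (Classes and criteria).** Let $\mathcal M(d,q)$ be the class of laws satisfying Assumptions 1–3. Let $\mathcal M_Y(d,q)$ be the subclass in which only $Y$ can be missing. The target is
$$\tau=E[Y(1)-Y(0)]=\sum_zf_zp_z,\qquad f_{(x,a,s,y)}=(2a-1)(2y-1).$$
Let $\mathfrak R_{n,d,q}$ be its minimax mean squared error over $\mathcal M(d,q)$. Let $\mathfrak L_{n,d,q,\alpha}$ be the smallest worst-case expected length of an interval with coverage at least $1-\alpha$ throughout $\mathcal M(d,q)$. The benchmark is
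$$r_{n,d,q}=n^{-1}+\delta^2\min\{1,d/(n\ell)\}^2 .$$

We use one statistical result without proof.

**Fact 1** [CausalSmith, 2026, Theorems 1–2]. For $n,d\ge1$ and $q\in[1/2,1]$, the minimax risk over $\mathcal M_Y(d,q)$ is at least a universal positive constant times $r_{n,d,q}$. For $\alpha\in(0,1/2)$, the minimax honest length over that class is at least a positive constant, depending only on $\alpha$, times $\sqrt{r_{n,d,q}}$.

From now on, unless stated otherwise, $c$ ranges over sets with at least two atoms. The observed law is $o=(s,m)$, where $s_z=\gamma_{\{z\}}p_z$ and $m_c=\gamma_cp(c)$. Since $s(c)\ge qp(c)$, and with $0/0=0$,
$$\sum_cm_c\le\delta,\qquad \max_z\sum_{c\ni z}\frac{m_c}{s(c)}\le\kappa,\qquad \sum_c\frac{|c|\,m_c}{s(c)}\le\kappa D.\tag{1}$$
The condition $q>1/2$ is the same as $\kappa<1$.

## 4 Minimax estimation and honest inference

Write $p_z=s_z(1+e_z)$. Put $g^\circ_c=1/s(c)$, with $g^\circ_c=0$ if $s(c)=0$. The self-consistency equations are the case $g=g^\circ$ of
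$$e_z=\frac{\Gamma_z}{1-\Gamma_z},\qquad \Gamma_z=\sum_{c\ni z}\frac{m_cg_c}{1+g_cE_c},\qquad E_c=\sum_{w\in c}s_we_w.\tag{2}$$
We treat $g$ as a free variable and set $\Psi(s,m,g)=\sum_zf_zs_ze_z$.

By a *tree* we mean an ordered rooted tree with at least two nodes, whose generations alternate between atom nodes and report nodes, starting with an atom. Its polynomial is
$$W_{\mathcal T}(s,m,g)=\sum f_{z(\mathrm{root})}\prod_{\text{atom nodes }v}s_{z(v)}\prod_{\text{report nodes }v}m_{c(v)}\,g_{c(v)}^{\deg v}.$$
The sum runs over all labelings, repetitions allowed, in which each atom belongs to its adjacent reports.

Expand the two fractions in (2) as geometric series. The part of $\Psi$ of degree $j$ in $m$ is then
$$\Psi_j=\sum_{\mathcal T}(-1)^{\#\{\text{atom nodes}\}-1}W_{\mathcal T},$$
summed over trees with $j$ report nodes in which every atom node has a child. Such trees have at most $2j$ nodes, so there are at most $16^j$ of them.

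**Algorithm 1 (Tree estimator).** Fix $q_0\in(1/2,1)$. The constants $\eta$, $\vartheta$ and $n_0$ depend only on $q_0$ and are chosen in Appendix A.

1. If $n<n_0$ or $d\ge n\ell$, output $n^{-1}\sum_if_{Z_i}1\{|O_i|=1\}$. Otherwise continue.

2. Let $\Omega=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])<\eta/4\}$. Let $\varphi$ map the unit disc conformally onto $\Omega$, with $\varphi(0)=0$ and $\varphi'(0)>0$. Put $\rho=\varphi^{-1}(1)\in(0,1)$ and
$$\Theta_r=\rho^r\sum_{j=1}^r\big([u^r]\varphi(u)^j\big)\Psi_j ,$$
where $[u^r]$ extracts a Taylor coefficient.

3. Put $\nu=n/2$, $J=10^4$, $K_r=\lceil \ell/(Jr^2)\rceil$ and $\omega_r=\vartheta\nu/(Jr^2)$. With $T_K$ the Chebyshev polynomial and $y=\exp(-\omega_rx/K_r)$, define the entire functions
$$Q_r(x)=\frac{y\{1-T_{K_r}(2y-1)\}}{2K_r^2(1-y)},\qquad \mathsf g_r(x)=\frac{1-Q_r(x)}x .$$
Let $\Lambda_{r,b}(o)=(s+b\mathbf 1,\,m,\,g)$, where $g_c=\mathsf g_r(s(c)+b|c|)$.

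4. Put $b_0=1/(n\ell)$, $b_*=\ell^4/n$, $r_0=\lceil5\log\ell/(1-\rho)\rceil$ and $R=\lceil\ell/(1-\rho)\rceil$. Define
$$F(o)=\sum_zf_zs_z+\sum_{r\le r_0}\Theta_r(\Lambda_{r,b_0}(o))+\sum_{r_0<r\le R}\Theta_r(\Lambda_{R,b_*}(o)),$$
and write its Taylor series as $\sum_\beta F_\beta o^\beta$.

5. Draw $n'\sim\mathrm{Poisson}(\nu)$. If $n'>n$, take the value $0$. Otherwise let $N$ be the vector of counts of the first $n'$ reports, and take
$$\widehat F=\sum_\beta F_\beta\,(N)_\beta\,\nu^{-|\beta|}$$
projected onto $[-1,1]$. Here $(N)_\beta$ is a product of falling factorials, so the sum is finite. Output $\hat\tau$, the average of this value over $n'$.

The estimator uses neither the actual floor $q$ nor a list of the patterns that can occur.

**Theorem 1 (Minimax risk for all patterns).** For each $q_0\in(1/2,1)$ there is a constant $C$, depending only on $q_0$, such that for all $n,d\ge1$ and $q\in[q_0,1]$,
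$$C^{-1}r_{n,d,q}\le\mathfrak R_{n,d,q}\le\sup_{\mathcal M(d,q)}E(\hat\tau-\tau)^2\le Cr_{n,d,q}.$$

**Theorem 2 (Honest length).** For each $q_0\in(1/2,1)$ and $\alpha\in(0,1/2)$ there is a constant $C$, depending only on $q_0$ and $\alpha$, such that over the same range of $n,d,q$,
$$C^{-1}\sqrt{r_{n,d,q}}\le\mathfrak L_{n,d,q,\alpha}\le C\sqrt{r_{n,d,q}}.$$

The next two results describe what remains true, and what fails, at lower floors.

**Theorem 3 (Consistency at every floor).** For each fixed $q\in(0,1)$, $\mathfrak R_{n,d_n,q}\to0$ if and only if $d_n=o(n\log n)$.

**Theorem 4 (Failure at one half).** There is a universal constant $C$ such that, for $n\ge C$, $\sqrt n\le d\le n$ and $0<q\le1/2$,
$$\mathfrak R_{n,d,q}\ge C^{-1}\Big\{\frac d{n\ell}\cdot\frac{\log(n\ell/d)}{\log\log(n\ell/d)}\Big\}^2 .$$

## 5 Statistical implications

Theorems 1 and 2 apply to every class between $\mathcal M_Y(d,q)$ and $\mathcal M(d,q)$. For floors bounded away from one half from above, missing outcomes alone are therefore already a hardest case. Missing baseline variables, missing surrogates and overlapping patterns change only the constants. For fixed $q\in(1/2,1)$, root-$n$ estimation is possible exactly when $d=O(\sqrt n\log n)$.

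The upper-bound proofs use only $|f|\le1$ and the size of $\mathcal Z$. They cover the mean of any bounded function of a finite record, including a record of many visits with intermittent gaps.

At $d=\lfloor n^{3/4}\rfloor$ and $q\le1/2$, Theorem 4 exceeds the benchmark by a factor of order $(\log n/\log\log n)^2$. So, for fixed $q$, the comparison $\mathfrak R_{n,d,q}\asymp r_{n,d,q}$ holds uniformly in $n$ and $d$ if and only if $q>1/2$.

## 6 Limitations and future work

The exact order of the risk for $q\le1/2$ is not determined here. Nor is the growth of the constant in Theorem 1 as $q_0\downarrow1/2$. Theorem 4 uses a family of overlapping reports that grows with $n$, so it does not apply to each fixed collection of patterns.

The estimator serves to establish a rate. Its threshold $n_0$ is very large, and we make no claim about computation. The proofs have not been machine-checked.

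# Appendices

## A Identification and estimation bounds

Constants in this appendix depend only on $q_0$ unless stated otherwise. We assume $d<n\ell$ and $n\ge n_0$, where $n_0$ is large enough for every step that requires large $n$.

### A.1 A holomorphic identifying functional

Put $\kappa_0=(1-q_0)/q_0<1$. Call a nonnegative triple $(s,m,g)$ *admissible* if $g_cs(c)\le1$ for every $c$ and $\sum_{c\ni z}m_cg_c\le\kappa_0$ for every $z$. Let $\mathcal U_\eta$ be the open set of complex triples $(s',m',g')$ for which some admissible triple satisfies
$$\max_c\sum_{z\in c}|g'_cs'_z-g_cs_z|<\eta,\qquad\max_z\sum_{c\ni z}|m'_cg'_c-m_cg_c|<\eta .$$

**Lemma 1 (Identification and stability).** There is $\eta\in(0,1)$ such that (2) has a holomorphic solution on $\mathcal U_\eta$, with $\max_z|e_z|\le C$ and
$$\Big|\frac{\partial\Psi}{\partial m_c}\Big|\le C,\qquad\Big|\frac{\partial\Psi}{\partial s_z}\Big|\le C\sum_{c\ni z}|m_cg_c|,\qquad\Big|\frac{\partial\Psi}{\partial g_c}\Big|\le C|m_c|\sum_{z\in c}|s_z|.\tag{3}$$
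For every law with $q\ge q_0$, we have $\tau=\sum_zf_zs_z+\Psi(s,m,g^\circ)$.

*Proof.* 1. Put $\epsilon=(1-\kappa_0)/2$. Let $\Delta$ be the open disc with diameter $(-\epsilon,\kappa_0+\epsilon)$. View (2) as a map sending $\Gamma\in\Delta^D$ to a new value of $\Gamma$. On $\Delta^D$ we have $|e_z|\le C$ and $\operatorname{Re}e_z>-\epsilon/(1+\epsilon)$.

For an admissible triple it follows that $\operatorname{Re}(1+g_cE_c)\ge1/(1+\epsilon)$. Hence $(1+g_cE_c)^{-1}$ lies in the closed disc with diameter $[0,1+\epsilon]$. By convexity, each new $\Gamma_z$ lies in the disc with diameter $[0,\kappa_0(1+\epsilon)]$. That disc is at distance at least $(1-\kappa_0)\epsilon$ from $\partial\Delta$.

2. Now take a triple in $\mathcal U_\eta$, and add a tilt $\theta f_z$ to the formula for $\Gamma_z$, with $\theta\in\mathbb C$ and $|\theta|<\eta$. Each $g_cE_c$ changes by $O(\eta)$, and so does each new $\Gamma_z$.

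For small $\eta$, the map therefore sends $\Delta^D$ into a fixed smaller concentric polydisc, and $\operatorname{Re}(1+g_cE_c)\ge1/2$. Such a holomorphic map is a strict contraction for the maximum of the coordinatewise Poincaré distances; this is the Earle–Hamilton theorem for a polydisc. It has a unique fixed point in $\Delta^D$. The fixed point is the uniform limit of the iterates from $0$, so it is holomorphic in $(s,m,g,\theta)$.

3. Consider
$$\Phi=\sum_cm_c\log(1+g_cE_c)+\sum_zs_z\{\log(1+e_z)-e_z+\theta f_ze_z\}.$$
The fixed point is a critical point of $\Phi$ in $e$. The critical value $\Phi^*$ therefore satisfies $\partial_\theta\Phi^*|_{\theta=0}=\Psi$ and
$$\partial_{m_c}\Phi^*=\log(1+g_cE_c),\qquad\partial_{g_c}\Phi^*=\frac{m_cE_c}{1+g_cE_c},\qquad\partial_{s_z}\Phi^*=-\log(1-\Gamma_z)-\Gamma_z .$$
Differentiate in $\theta$ at $0$ and use Cauchy's estimate. The first two formulas give the bounds for $m_c$ and $g_c$. The third gives $\partial_{s_z}\Psi=e_z\,\partial_\theta\Gamma_z$. Here $|\partial_\theta\Gamma_z|\le C$ and, at $\theta=0$, $|e_z|\le C\sum_{c\ni z}|m_cg_c|$. This proves (3).

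4. If $q\ge q_0$, then $(s,m,g^\circ)$ is admissible by (1). The values $\Gamma_z=\sum_{c\ni z}m_c/p(c)$ lie in $[0,\kappa_0]$ and give $s_z(1+e_z)=p_z$. They solve (2), so they are the fixed point. ∎

If $(s,m,g)\in\mathcal U_{\eta/2}$ and $t\in\Omega$, then $(s,tm,g)\in\mathcal U_\eta$. Thus, on $\mathcal U_{\eta/2}$,
$$\Theta_r=\rho^r[u^r]\,\Psi(s,\varphi(u)m,g),\qquad\Psi=\sum_{r\ge1}\Theta_r.\tag{4}$$
By Cauchy's estimate, any bound on $\Psi(s,tm,g)$, its derivatives or its differences that is uniform in $t\in\Omega$ passes to $\Theta_r$ with a factor $\rho^r$.

Since $|\varphi|\le2$, each $\Theta_r$ is a real linear combination of polynomials of trees with at most $2r$ nodes. The absolute values of its coefficients sum to at most $2\cdot32^r$.

### A.2 Bias

**Lemma 2 (Bias).** If $q\ge q_0$, then $|F(o)-\tau|\le C\{\delta d/(n\ell)+n^{-1}\}$.

*Proof.* 1. Write $K=K_r$. For $x\ge0$, putting $y=\cos^2\phi$ gives $Q_r=y\sin^2(K\phi)/(K^2\sin^2\phi)$. Hence
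$$0\le Q_r(x)\le\min\Big\{1,\frac1{K^2(e^{\omega_rx/K}-1)}\Big\}\le\frac{1}{K\omega_rx}\le\frac{Cr^4}{n\ell x}.$$
Let $g$ be the third component of $\Lambda_{r,b}(o)$. Then $0\le g_c\le1/(s(c)+b|c|)$. By (1),
$$\sum_cm_cs(c)|g_c^\circ-g_c|\le\sum_c\frac{m_c}{s(c)}\Big(b|c|+\frac{Cr^4}{n\ell}\Big)\le C\kappa D\Big(b+\frac{r^4}{n\ell}\Big).\tag{5}$$

2. Move linearly from $(s,m,g^\circ)$ to $(s,m,g)$, and then to $(s+b\mathbf 1,m,g)$. Both segments consist of admissible triples. Use (3) and (5) on the first segment. On the second, (3) bounds each derivative in $s_z$ by $C\kappa$. With (4), this gives
$$|\Theta_r(\Lambda_{r',b}(o))-\Theta_r(s,m,g^\circ)|\le C\rho^r\kappa D\Big(b+\frac{r'^4}{n\ell}\Big)\qquad(r,r'\ge1).$$

3. The terms with $r\le r_0$ contribute at most $C\kappa D/(n\ell)$, because $\sum_rr^4\rho^r<\infty$. The terms with $r_0<r\le R$ contribute at most $C\rho^{r_0}\kappa D\ell^4/n$, and $\rho^{r_0}\le\ell^{-5}$. The omitted terms contribute at most $C\rho^R\le C/n$. Finally, $\kappa\le2\delta$. ∎

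### A.3 A variance inequality

Let $i$ index the coordinates of $o$, and let $\vartheta\in(0,1/6]$. Draw independent $M_i\sim\mathrm{Poisson}(\vartheta^2\nu o_i)$ and independent uniform points $\zeta_{ik}$ on the unit circle. Put
$$\chi_i=\frac1{\vartheta\nu}\sum_{k\le M_i}\zeta_{ik},\qquad\bar\chi_i=\frac{M_i}{\vartheta\nu}\ge|\chi_i|.$$
For weights $0\le a_i\le a$, the Poisson generating function and the inequality $e^x-1\le2x$ on $[0,1]$ give
$$\sum_ia_i\bar\chi_i\le2\vartheta\sum_ia_io_i+\frac{a\,\xi}{\vartheta\nu}\quad\text{for some }\xi\ge0\text{ with }P(\xi>x)\le e^{-x}.\tag{6}$$

**Lemma 3 (Random phases).** Let $G$ be entire of exponential type, with real coefficients. Form $\widehat G$ as in step 5 of Algorithm 1 from independent $N_i\sim\mathrm{Poisson}(\nu o_i)$. Then $E\widehat G=G(o)$ and
$$\operatorname{Var}\widehat G\le\nu^{-1}\sum_io_i\,E|\partial_iG(o+\chi)|^2 .$$

*Proof.* Exponential type gives $|G_\beta|\le C_G^{1+|\beta|}/\beta!$. So $\widehat G$ grows at most exponentially in $N$, has all moments, and is unbiased by termwise expectation.

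On the coordinates with $o_i>0$, the Charlier polynomials $\partial_o^\beta P_o(N)/P_o(N)$ form a complete orthogonal system with squared norms $\beta!\,\nu^{|\beta|}/o^\beta$. Their inner products with $\widehat G$ are $\partial^\beta G(o)$. Therefore
$$\operatorname{Var}\widehat G=\sum_{\beta\ne0}|\partial^\beta G(o)|^2\frac{o^\beta}{\beta!\,\nu^{|\beta|}}.\tag{7}$$

Keeping only products of distinct phases gives
$$E|\chi_i|^{2k}\ge k!\,E(M_i)_k\,(\vartheta\nu)^{-2k}=k!\,(o_i/\nu)^k .$$
The $\chi_i$ are independent and rotation invariant, so monomials in them are orthogonal. Hence
$$E|\partial_iG(o+\chi)|^2\ge\sum_\beta|\partial^\beta\partial_iG(o)|^2\frac{o^\beta}{\beta!\,\nu^{|\beta|}}.$$
Multiply by $o_i/\nu$ and sum over $i$. The right side becomes (7) with each term multiplied by $|\beta|\ge1$. ∎

### A.4 Bounds for a single tree

**Lemma 4 (Tree bounds).** Let $q>0$ be arbitrary, with constants now also depending on an upper bound for $\kappa$. Let $\mathcal T$ have at most $2r$ nodes. For $j=1,2$, put $V_j=W_{\mathcal T}\circ\Lambda_{r_j,b_j}$, where $r\le r_j\le R$ and $b_j\in[b_0,b_*]$. Define
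$$\mathcal H_r=(C\ell)^{80r^2}n^{1/100},\qquad\mu=\min\{D/n,\ \delta+1/n\}.$$
Then
$$\max_i\|\partial_iV_1(o+\chi)\|_{L^3}\le\mathcal H_r,\qquad E\sup_{|h_i|\le\vartheta o_i}|(V_1-V_2)(o+\chi+h)|\le\mathcal H_r\,\mu .$$

*Proof.* 1. *Local bounds.* By the Chebyshev recurrence, the absolute coefficients of $T_K(2y-1)$ sum to at most $7^K$. Division by $1-y$ replaces coefficients by partial sums. Consequently
$$Q_r(x)=\sum_ka_ke^{-t_kx},\qquad\mathsf g_r(x)=\sum_ka_k\int_0^{t_k}e^{-tx}\,dt,$$
where $\sum_ka_k=1$, $\sum_k|a_k|\le7^{K_r}$ and $\omega_r/K_r\le t_k\le\omega_r$.

Write $(s',m')=o+\chi+h$ and $\lambda_c=s(c)+|c|/n$. The atom and report weights are bounded in modulus by
$$\bar s_z=2s_z+\bar\chi_z+b_*,\qquad\bar m_c=2m_c+\bar\chi_c .$$
Let $\xi_c$ be the variable in (6) for $\sum_{z\in c}\bar\chi_z$. The argument $x_j=s'(c)+b_j|c|$ satisfies
$$\operatorname{Re}x_j\ge\frac{\lambda_c}{2\ell}-\frac{\xi_c}{\vartheta\nu}.$$
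Put
$$G_c=C\ell^4\,7^{K_r}(1+\xi_c)\exp\{\xi_c/(Jr^2)\}.$$
We have $K_{r_j}\le K_r$, $\omega_{r_j}\le\omega_r$ and $K_{r_j}/\omega_{r_j}\le C\ell^2/n$. The exponential representations therefore give, uniformly in $h$,
$$|\mathsf g_{r_j}(x_j)|\le\frac{G_c}{\lambda_c},\quad|\mathsf g'_{r_j}(x_j)|\le\frac{G_c}{\lambda_c^2},\quad|Q_{r_j}(x_j)|\le\frac{G_c}{n\lambda_c},\quad\bar s(c)\le G_c\lambda_c .$$
Abbreviate $g_{(j)}=\mathsf g_{r_j}(x_j)$ and $Q_{(j)}=Q_{r_j}(x_j)$. Since $Q_{(j)}+x_jg_{(j)}=1$,
$$|g_{(1)}-g_{(2)}|=|g_{(1)}Q_{(2)}-g_{(2)}Q_{(1)}+(x_2-x_1)g_{(1)}g_{(2)}|\le\frac{3G_c^3|c|}{n\lambda_c^2}.\tag{8}$$

2. *Pruning.* Put
$$B=1+\max_z\sum_{c\ni z}\bar m_cG_c^{4r}/\lambda_c .$$
Once $|f|$ is bounded by one, the weight of a labeling does not depend on which node is the root. We may therefore root the tree at any node and sum over labels from the leaves inward. A report node of degree $k$, together with its $k-1$ children, contributes at most $\max_z\sum_{c\ni z}\bar m_cG_c^{2k-1}/\lambda_c\le B$.

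To bound a derivative, root the tree at the differentiated factor. A derivative in $s_z$ acts either on an atom weight or on a factor $g_c$ with $c\ni z$. This gives
$$|\partial_{m_c}V_1|\le2r\,G_c^{4r}B^{2r},\qquad|\partial_{s_z}V_1|\le4r\,B^{2r}.$$

To bound $V_1-V_2$, change one factor at a time and root the tree there. An atom weight changes by at most $b_*$, and a factor $g_c$ changes by at most (8). Since $\sum_c|c|\,\bar m_cG_c^{4r}/\lambda_c\le DB$,
$$|V_1-V_2|\le8r\ell^4(D/n)B^{2r}.$$
Rooting at any report node also gives $|V_j|\le B^{2r}\sum_c\bar m_cG_c^{4r}$.

3. *Moments.* Put $u=Jr/8$. The exponential tail of $\xi_c$ and the bound $r\le C\ell$ give $\|G_c\|_{L^{4ru}}\le C\ell^6e^{2\ell/(Jr^2)}$. By (1) and (6),
$$\Big\|\sum_{c\ni z}\bar m_c/\lambda_c\Big\|_{L^u}\le Cu,\qquad\Big\|\sum_c\bar m_c\Big\|_{L^2}\le C(\delta+1/n).$$
The families $(\bar m_c)$ and $(G_c)$ are independent. Apply Minkowski's inequality conditionally on the first, and pay a factor $D^{1/u}$ for the maximum over $z$. Since $D\le8e^{2\ell}$,
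$$\|B\|_{L^u}\le(C\ell)^{25r}e^{24\ell/(Jr)}.$$
Hence
$$\|B^{2r}\|_{L^6}\max_c\|G_c^{4r}\|_{L^6}\le(C\ell)^{74r^2}e^{56\ell/J}.$$
The same conditioning gives $\|\sum_c\bar m_cG_c^{4r}\|_{L^2}\le C(\delta+1/n)\max_c\|G_c^{4r}\|_{L^2}$. Both claims now follow from step 2 and Hölder's inequality. ∎

### A.5 Variance of the estimator

**Lemma 5 (Variance).** If $\vartheta$ is small enough and $q\ge q_0$, then $\operatorname{Var}\widehat F\le Cr_{n,d,q}$ under Poisson sampling.

*Proof.* Write $F=F^*+F^\dagger$, where
$$F^*=\sum_zf_zs_z+\sum_{r\le R}\Theta_r\circ\Lambda_{R,b_*},\qquad F^\dagger=\sum_{r\le r_0}\big(\Theta_r\circ\Lambda_{r,b_0}-\Theta_r\circ\Lambda_{R,b_*}\big).$$
Both are entire of exponential type, so Lemma 3 applies to each.

1. *The main part.* Put $s^*=s+b_*\mathbf 1$. Let $\mathcal G$ be the event that, for every $z$,
$$\bar\chi_z\le3\vartheta s^*_z\qquad\text{and}\qquad\sum_{c\ni z}\bar\chi_c/s^*(c)\le3\vartheta .$$
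By (6), $P(\mathcal G^c)\le2D\exp(-\vartheta^2\ell^4/2)$.

Because $K_R=1$, we have $\mathsf g_R(x)=(1-e^{-\omega_Rx})/x$. Also $\omega_Rb_*\to\infty$. On $\mathcal G$, the argument of $\mathsf g_R$ for report $c$ is $s^*(c)(1+O(\vartheta))$. For large $n$, at this argument,
$$\mathsf g_R=\frac{1+O(\vartheta)}{s^*(c)},\qquad|\mathsf g_R'|\le\frac4{s^*(c)^2},$$
with universal implied constants.

Compare with the admissible triple $(s^*,m,(1/s^*(c))_c)$. This shows that we can fix $\vartheta$ so that $\Lambda_{R,b_*}(o+\chi)\in\mathcal U_{\eta/2}$ on $\mathcal G$. By (3), (4) and the chain rule, on $\mathcal G$,
$$|\partial_{m_c}F^*(o+\chi)|\le C,\qquad|\partial_{s_z}F^*(o+\chi)|\le C+C\sum_{c\ni z}\frac{m_c+\bar\chi_c}{s^*(c)}\le C.$$
Off $\mathcal G$, Lemma 4 with $r=R$ and Hölder's inequality give
$$E\big[|\partial_iF^*(o+\chi)|^21_{\mathcal G^c}\big]\le\exp(C\ell^2\log\ell)\,P(\mathcal G^c)^{1/3}\le1$$
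for large $n$. Thus $\operatorname{Var}\widehat{F^*}\le C/n$.

2. *The correction.* Choose $h$ with $|h_i|=\vartheta o_i$ and with phases that make every $h_i\,\partial_iF^\dagger(o+\chi)$ nonnegative. Cauchy's estimate in the direction $h$ gives
$$\sum_io_i|\partial_iF^\dagger(o+\chi)|\le\vartheta^{-1}\sup_{|h_i|\le\vartheta o_i}|F^\dagger(o+\chi+h)|.$$
Since $r_0=O(\log\ell)$, we have $\sum_{r\le r_0}32^r\mathcal H_r=n^{1/100+o(1)}$. By Lemma 4 and the Cauchy–Schwarz inequality, for large $n$,
$$\sum_io_iE|\partial_iF^\dagger|^2\le\Big(\sum_io_iE|\partial_iF^\dagger|\Big)^{1/2}\Big(\sum_io_iE|\partial_iF^\dagger|^3\Big)^{1/2}\le n^{1/20}\mu^{1/2},$$
where all derivatives are evaluated at $o+\chi$.

If $\mu\le n^{-1/10}$, then $\operatorname{Var}\widehat{F^\dagger}\le2/n$. Otherwise both $\delta$ and $d/n$ are at least $n^{-1/10}/8$. In that case
$$\operatorname{Var}\widehat{F^\dagger}\le Cn^{-19/20}\le C\{\delta d/(n\ell)\}^2.\qquad∎$$

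## B Priors for the lower bound at one half

Notation in this appendix is local, and constants are universal. Limits are taken as $n\to\infty$, uniformly over $\sqrt n\le d\le n$. We first hide a mass of order $d/(n\ell)$ in rare categories. A chain of overlapping reports then repeats this ambiguity many times.

Take $N+2$ pairs of categories $\{x^+,x^-\}$, where $N=\lfloor d/8\rfloor$. Given $\epsilon,\theta>0$, a *configuration of sign* $\sigma=\pm1$ assigns to each pair a side $u=\pm1$, a number $\lambda\ge0$ and a flag $\iota\in\{0,1\}$, subject to
$$\sum_{\text{pairs with side }u}\lambda(1+\iota/4)=\epsilon(1+\sigma u\theta),\qquad u=\pm1.\tag{9}$$
Its *pair counts* are independent Poisson variables. Their means are $2n\lambda$ for $x^u$, zero for $x^{-u}$, and $2n\iota\lambda/4$ for the pair itself.

**Lemma 6 (Hidden mass).** There are $\epsilon\asymp d/(n\ell)$, $\theta\in[C^{-1},1/25]$, and priors on the configurations of each sign, such that the two mixture laws of the pair counts are at total variation distance $o(1)$.

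*Proof.* 1. Let $K=\lceil2\ell\rceil$ and $b_j=\binom{2K}{K+j}/\binom{2K}K$ for $|j|\le K$. Draw $j$ with probability proportional to $b_j/(1+j^2)^2$. The normalizing sum lies in $[1,2]$. Put
$$\lambda=\frac{1+j^2}{128Kn},\qquad\zeta=(-1)^j .$$
A difference of order $2K$ annihilates polynomials of lower degree, so $E\zeta\lambda^k=0$ for $2\le k\le K+1$. Partial fractions give
$$\sum_j\frac{(-1)^jb_j}{1+j^2}=\prod_{j=1}^K\frac{j^2}{1+j^2}\ge\frac\pi{\sinh\pi}.$$
Also $b_j\le1$ and $\sum_jb_j\le2\sqrt K$. Hence
$$E\zeta\lambda\asymp E\lambda\asymp(nK)^{-1},\qquad E\lambda^2\le C\sqrt K\,(nK)^{-2}.$$

2. For each of the first $N$ pairs, independently draw $(\lambda,\zeta)$ and an independent fair side $u$. Set $\iota=1\{\zeta u=\sigma\}$ and $t=2n\lambda\le K/32$. Let $\Pi^u_t$ be the law of the counts of $(x^+,x^-)$ when the side is $u$.

The two mixture laws for one pair differ by
$$\tfrac12E\big[\zeta\,(\Pi_t^+-\Pi_t^-)\otimes(\mathrm{Poi}(t/4)-\mathrm{Poi}(0))\big].$$
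The tensor product is a power series in $t$ that starts at $t^2$. Its $k$th coefficient has $\ell^1$ norm at most $2\cdot3^k/k!$. All terms with $k\le K+1$ vanish in expectation. The total distance over the $N$ pairs is therefore at most
$$N\sum_{k>K}\frac{(3K/32)^k}{k!}\le Ne^{-K}=o(1).$$

3. Put $\epsilon=\frac{25}{16}NE\lambda$ and $\theta=E\zeta\lambda/(25E\lambda)$. Let $D_u$ be the contribution of the first $N$ pairs to the left side of (9), minus its mean. Give the last two pairs sides $u=\pm1$, flag zero, and the values $NE\lambda-D_u$. Then (9) holds exactly.

By Chebyshev's inequality, one of these values is negative with probability at most $C\sqrt K/N=o(1)$. In that case substitute any fixed configuration of sign $\sigma$.

Finally, use $\mathrm{TV}(\mathrm{Poi}(a),\mathrm{Poi}(a'))\le|a-a'|/\sqrt{a'}$. Replacing the last two values by the constant $NE\lambda$ changes either mixture by at most
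$$C\,(nE\lambda^2/E\lambda)^{1/2}+o(1)\le CK^{-1/4}+o(1).$$
After this replacement, the mixtures differ only in the first $N$ pairs. ∎

**Lemma 7 (Repeating the ambiguity).** For large $n$, each configuration of sign $\sigma$ extends to a law in $\mathcal M(d,1/2)$ with the following properties.

- The report of $X$ is $\{x^u\}$ with probability $\lambda$, is $\{x^{-u}\}$ with probability zero, and is the pair with probability $\iota\lambda/4$.
- The probabilities of all other reports of $X$ depend on neither $\sigma$ nor the configuration. The same holds for the conditional law of the full report given the report of $X$.
- The treatment effect $\tau_\sigma$ depends only on $\sigma$, and $\tau_+-\tau_-\ge C^{-1}\epsilon\log(1/\epsilon)/\log\log(1/\epsilon)$.

*Proof.* 1. *Categories.* Put $M=\lceil\log(1/\epsilon)\rceil$ and $H=\lfloor\log(1/\epsilon)/(4\log M)\rfloor$. Let $L_0$ be the set of all categories $x^+$. Add levels $L_1,\dots,L_H$ of $M$ categories each, and one residual category. For large $n$ this uses at most $d$ categories.

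Set both potential surrogates to zero. Make the potential outcomes fixed functions of $X$, with $Y(1)-Y(0)=(-1)^j$ on $L_j$ for $j\ge1$, and zero elsewhere. An incomplete report reveals only $A$ and a set containing $X$, and the mechanism depends only on that set. Thus the report of $X$ carries all the information.

2. *Links.* For a small universal $a\in(0,1/8]$, put
$$\alpha_0=\tfrac18,\qquad\alpha_j=\tfrac12-\tfrac1M\ \ (1\le j<H),\qquad\beta_j=a(-M^{-2})^j\ \ (0\le j<H),$$
and $\alpha_H=\beta_H=0$. For $j<H$ and each $x\in L_{j+1}$, give the *link* $L_j\cup\{x\}$ the reporting probability $(\alpha_j-\sigma\beta_j)/(M+1)$.

A category in $L_j$ with $j\ge1$ lies in at most $M+1$ links, so it is complete with probability at least $1/2$. That probability equals $q_j(1-\sigma v_j)$, where
$$q_j=1-\frac{M\alpha_j+\alpha_{j-1}}{M+1},\qquad v_j=-\frac{M\beta_j+\beta_{j-1}}{(M+1)q_j}.$$

3. *Pairs.* The links containing $x^+$ have total reporting probability $U_+=M(\alpha_0-\sigma a)/(M+1)\le1/4$. Put $U_-=0$.

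For a pair with data $(u,\lambda,\iota)$, give $x^u$ the mass $\lambda(1+\iota/4)/(1-U_u)$, and give $x^{-u}$ mass zero. Give the pair the reporting probability $\iota(1-U_u)/5$. The floor holds for both members, and the first property follows.

By (9), the mass of $L_0$ is $\epsilon(1+\sigma\theta)/(1-U_+)$. Write it as $P_0(1+\sigma v_0)$. Then $P_0\asymp\epsilon$ and $v_0=\theta+O(a)$.

4. *Levels.* For $0\le j<H$, put $w_j=\beta_j/\alpha_j$ and define $P_{j+1}$ by
$$P_j(v_j-w_j)=\frac{P_{j+1}}M(w_j-v_{j+1}).\tag{10}$$
Give each category of $L_j$ the mass $P_j(1+\sigma v_j)/M$.

For small $a$ we have $v_0-w_0\asymp1$. For $0\le j<H$ we have $|v_{j+1}|\le2|\beta_j|/M$, and $v_{j+1}$ has sign $(-1)^{j+1}$. For $1\le j<H$,
$$v_j=2M\beta_j\{1+O(1/M)\},\qquad w_j=2\beta_j\{1+O(1/M)\}.$$
So (10) gives positive masses with $P_1\asymp M\epsilon$ and $P_{j+1}=M^2P_j\{1+O(1/M)\}$ for $1\le j<H$. Since $H\le M$,
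$$P_j\asymp\epsilon M^{2j-1}\ \ (1\le j\le H),\qquad P_j|v_j|\asymp\epsilon\ \ (1\le j<H).$$
The total mass used is $O(\sqrt\epsilon)$. Put the remainder on the residual category. It, and any unused category, is always complete.

5. *Report probabilities and effects.* By (10), a link between levels $j$ and $j+1$ has mass $(P_j+P_{j+1}/M)(1+\sigma w_j)$. Its reporting probability is $\alpha_j(1-\sigma w_j)/(M+1)$. The product does not depend on $\sigma$ or the configuration.

A complete report from level $j\ge1$ has probability $q_jP_j(1-v_j^2)/M$. The reports in the first property have total probability $2\epsilon$. Hence the residual probability is also fixed, which proves the second property.

Finally, $\tau_\sigma=\sum_{j\ge1}(-1)^jP_j(1+\sigma v_j)$. Therefore $\tau_+-\tau_-=2\sum_{j\ge1}P_j|v_j|\ge C^{-1}(H-1)\epsilon$. ∎

## C Proofs of the main results

**Proof of Theorem 1.** The lower bound follows from Fact 1, since $\mathcal M_Y(d,q)\subseteq\mathcal M(d,q)$.

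If $n<n_0$, the risk is at most $4\le4n_0/n$. If $d\ge n\ell$, the estimator in step 1 has variance at most $1/n$ and bias at most $\delta$.

In the remaining case, extend the sample to an infinite sequence. The counts of its first $n'$ reports are independent Poisson variables with means $\nu o_i$. Projection and averaging do not increase squared error, so
$$E(\hat\tau-\tau)^2\le\operatorname{Var}\widehat F+\{F(o)-\tau\}^2+4P(n'>n).$$
Apply Lemmas 2 and 5 and the bound $P(n'>n)\le e^{-n/8}$. ∎

**Proof of Theorem 2.** By Theorem 1 and Markov's inequality, the interval $\hat\tau\pm(Cr_{n,d,q}/\alpha)^{1/2}$ is honest. An interval honest over $\mathcal M(d,q)$ is also honest over $\mathcal M_Y(d,q)$, so Fact 1 gives the lower bound. ∎

**Proof of Theorem 3.** Necessity follows from Fact 1 at the floor $\max\{q,1/2\}$. For sufficiency, suppose $d_n=o(n\log n)$ and fix a tolerance $\varepsilon>0$. Define $\Lambda_{r,b}$ using any fixed $q_0$.

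1. Starting from $e^0=0$, define
$$e_z^{k+1}=(1+e_z^k)\sum_{c\ni z}\frac{m_cg_c^\circ}{1+g_c^\circ\sum_{w\in c}s_we_w^k},\qquad p_z^k=s_z(1+e_z^k).$$
This is the population EM iteration. For $k\ge1$, $p^k$ is a probability vector with the same support as $p$, and $p^k\ge qp$.

For the rest of this step, let $c$ also range over singletons. On the support, $p^{k+1}_z/p_z^k=\sum_{c\ni z}\gamma_cp(c)/p^k(c)$. Jensen's and Pinsker's inequalities give
$$\mathrm{KL}(p\|p^k)-\mathrm{KL}(p\|p^{k+1})\ge\sum_c\gamma_cp(c)\log\frac{p(c)}{p^k(c)}\ge\frac{q^2}2\|p-p^k\|_1^2 .$$
Since $\mathrm{KL}(p\|p^1)\le\log(1/q)$, there is $L=L(q,\varepsilon)$ such that the average of $\sum_zf_zp^k_z$ over $1\le k\le L$ is within $\varepsilon$ of $\tau$.

2. By (1), $0\le e_z^k\le(1+\kappa)^L$ for $k\le L$. In the recursion, replace $1/(1+x)$ by a polynomial that approximates it uniformly on $[-1/2,(1+\kappa)^L+1]$. Again by (1), errors propagate in the supremum norm with constants depending only on $q$ and $L$.

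We obtain a finite linear combination $W$ of tree polynomials, whose trees and coefficients depend only on $(q,\varepsilon)$, such that
$$\Big|\sum_zf_zs_z+W(s,m,g^\circ)-\tau\Big|\le2\varepsilon .$$

3. Fix $r$ so that these trees have at most $2r$ nodes. Pass from $(s,m,g^\circ)$ to $\Lambda_{r,b_0}(o)$ one factor at a time, changing the $g$ factors first and the $s$ factors second. At each change, root the tree at the changed factor and prune as in Lemma 4, using $g_cs(c)\le1$ and $\sum_{c\ni z}m_cg_c\le\kappa$.

Inequality (5) holds for every $q>0$. It shows that $W$ changes by at most $C_{q,\varepsilon}D/(n\ell)=o(1)$.

4. By Lemmas 3 and 4, the unbiased estimator of $\sum_zf_zs_z+W\circ\Lambda_{r,b_0}$ has variance at most $C_{q,\varepsilon}\mathcal H_r^2/n=o(1)$. Remove the Poisson sample size as in Theorem 1. This gives $\limsup_n\mathfrak R_{n,d_n,q}\le4\varepsilon^2$, and $\varepsilon$ was arbitrary. ∎

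**Proof of Theorem 4.** The class grows as $q$ decreases, so it suffices to take $q=1/2$. Extend the priors of Lemma 6 by Lemma 7.

With a $\mathrm{Poisson}(2n)$ sample, the counts of reports of $X$ other than the pair counts are independent of the pair counts and have the same law under both priors. The two mixtures of the full data are therefore at total variation distance $o(1)$. This sample has at least $n$ reports with probability $1-o(1)$, so the same conclusion holds for the mixtures of $n$ reports.

The treatment effect is constant under each prior. Le Cam's two-point bound gives
$$\mathfrak R_{n,d,1/2}\ge\tfrac18(\tau_+-\tau_-)^2\{1-o(1)\}.$$
Lemma 7 and $\epsilon\asymp d/(n\ell)$ complete the proof. ∎
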